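# POLICY GRADIENT WITH TRANSIENT STATES: INTEGER CONVERGENCE ORDERS AND EQUIPARTITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the asymptotic behavior of exact projected policy gradient in finite unichain average-reward Markov decision processes. The initial policy is arbitrary, and the step sizes need only be bounded away from zero and infinity. Every run converges. Either it converges geometrically, or there is an *integer* $k\ge3$ such that the policy error is asymptotic to $t^{-1/(k-2)}\mathbf y$ and the reward error to $\|\mathbf y\|^2t^{-k/(k-2)}/(k(k-2))$, where $t$ is the sum of the step sizes. The only polynomial reward rates are therefore $n^{-3},n^{-2},n^{-5/3},n^{-3/2},\dots$. The states supporting $\mathbf y$ split into $k$ layers, each carrying exactly a fraction $1/k$ of $\|\mathbf y\|^2$. Every $k$ occurs in some model with probability arbitrarily close to one under random initialization. Integrality fails when states share policy parameters.

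## 1 Introduction

Policy gradient updates each state in proportion to how often the current policy visits it. When these weights stay bounded below, the end of a run is simple. In a discounted Markov decision process (MDP) with a full-support initial distribution, projected policy gradient (PPG) reaches an optimal policy in finitely many steps (Liu et al., 2025). Under average reward the weights can vanish during the run, because improving a policy can make states transient.

Anonymous (2027) studies this situation under the all-policy unichain condition. That work exhibits suboptimal local maxima, proves gradient domination near the optimal set, and deduces an $O(1/n)$ bound for direct PPG steps there. An upper bound leaves open what an individual run does. We ask which convergence rates are possible, and what the policies look like as they approach their limit.

The possible rates form a discrete list. A run that is not geometric has an integer *order* $k\ge3$, and its reward error is $\Theta(n^{-k/(k-2)})$. For example, no run in any such MDP has reward error $\Theta(n^{-4})$, $\Theta(n^{-5/2})$, or $\Theta(n^{-2}\log n)$. The order counts how many successive rare decisions lead from the limiting recurrent class to the remaining loss. PPG spreads its squared policy error equally over these $k$ stages.

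The proof rests on a sign property. Late in a run, the loss at each state, measured against the limiting policy, is nonnegative. This holds even when the limit is suboptimal. The Markov chain tree theorem then writes the reward error as a sum of nonnegative products. Since these products cannot cancel, those of a single degree eventually govern the run.

**Contributions.** For finite all-policy unichain MDPs with exact gradients, we prove the following.

- **Integer orders.** Every non-geometric run has an integer order, a limiting direction, and an exact leading constant (Theorem 1). Step sizes may be large or chosen adaptively.
- **Equipartition.** A run of order $k$ forms $k$ layers of states, with equal shares of the squared policy error (Theorem 2). As a consequence, all runs are geometric for generic rewards (Corollary 1).
- **Completeness and scope.** Every order occurs from most initial policies of some MDP (Theorem 3). With shared parameters, the fractional order $15/2$ occurs (Proposition 1).

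### 1.1 Related work

**Policy optimization.** Kumar et al. (2025) prove an $O(1/n)$ bound for average-reward PPG in ergodic MDPs. Anonymous (2027) obtains this rate with transient states, using discounted proposals to reach the near-optimal region. Arda & Eryilmaz (2026) give linear rates for ergodic policy mirror descent, and finite termination in its Euclidean form. Lee & Ryu (2026) treat multichain models by keeping policies away from the boundary. These mirror updates omit the stationary weights, whose decay causes the behavior studied here.

**Analytic gradient flows.** Łojasiewicz inequalities give convergence and upper bounds on rates (Łojasiewicz, 1963; Bolte et al., 2007; Attouch & Bolte, 2009). Kurdyka et al. (2000) proved that convergent analytic gradient flows have limiting directions. The closest result to ours is due to Choi & Hung (2024), who show that a non-exponential flow has exact power-law asymptotics with a *rational* order. The form of Theorem 1 follows theirs. From Kurdyka et al. we borrow the idea of tracking the objective divided by a power of the distance, plus a small correction. Our additions are integrality, the layer structure, and an analysis of projected discrete steps of arbitrary bounded size.

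**Balanced layers.** Gradient flow in deep linear and homogeneous networks conserves differences between squared layer norms (Arora et al., 2018; Du et al., 2018). Theorem 2 is an asymptotic analogue. Here the model has no given layers and may contain arbitrary cycles.

**Organization.** Section 2 gives the setting and three lemmas. Sections 3 and 4 state the classification and the layer structure, and Section 5 gives examples. All proofs are in the appendices.

## 2 Setting and regularity

Consider a finite MDP with transition probabilities $P(s'\mid s,a)$ and rewards $r(s,a)\in[0,1]$. Let $\Pi$ be the product of the action simplices. A policy $\pi\in\Pi$ has rows $\pi_s$, transition matrix $\mathbf P_\pi$, and reward vector $\mathbf r_\pi$. Unmarked norms are Euclidean.

**Assumption 1 (All-policy unichain).** *Each $\mathbf P_\pi$, $\pi\in\Pi$, has a single recurrent class.*

Let $\mathbf d^\pi$ be the stationary distribution and $J(\pi)=(\mathbf d^\pi)^\top\mathbf r_\pi$ the average reward. A bias vector $\mathbf h^\pi$ solves $J(\pi)\mathbf 1+\mathbf h^\pi=\mathbf r_\pi+\mathbf P_\pi\mathbf h^\pi$, and the advantage is

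$$A^\pi(s,a)=r(s,a)-J(\pi)+\sum_{s'}P(s'\mid s,a)h^\pi(s')-h^\pi(s).$$

The maps $\mathbf d^\pi$, $J(\pi)$, and $A^\pi$ are rational and smooth near $\Pi$. Row $s$ of $\nabla J(\pi)$ is $d^\pi(s)A^\pi_s$, up to a constant that does not affect projection, and

$$J(\pi')-J(\pi)=\sum_s d^{\pi'}(s)\langle\pi'_s-\pi_s,A^\pi_s\rangle. \tag{1}$$

See Puterman (1994) and Anonymous (2027, Appendix A.1) for these standard facts.

**Runs.** A *run* is a sequence with arbitrary $\pi_0\in\Pi$ and

$$\pi_{n+1}=\mathrm{Proj}_\Pi\big(\pi_n+\alpha_n\nabla J(\pi_n)\big),\qquad 0<\underline\alpha\le\alpha_n\le\overline\alpha<\infty. \tag{2}$$

This includes every constant step size. It also includes repeated calls to the backtracking routine AveragePG of Anonymous (2027). Write

$$t_n=\sum_{j<n}\alpha_j,\qquad \boldsymbol\delta_n=\pi_{n+1}-\pi_n,\qquad \ell_n=\|\boldsymbol\delta_n\|,\qquad \Gamma_n=J(\pi_{n+1})-J(\pi_n).$$

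The *slope* $G(\pi)$ is the distance from $\nabla J(\pi)$ to the normal cone of $\Pi$ at $\pi$. Thus $\langle\nabla J(\pi),\mathbf v\rangle\le G(\pi)\|\mathbf v\|$ for every feasible direction $\mathbf v$. Put $G_n=G(\pi_n)$.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the MDP and the run, but not on $n$.

**Lemma 1 (Convergence for arbitrary steps).** *Every run satisfies*

$$\Gamma_n\ge c\,\ell_n^2,\qquad \ell_n\ge c\,G_{n+1}, \tag{3}$$

*and converges to a policy $\bar\pi$ with $G(\bar\pi)=0$. Moreover, $J(\bar\pi)-J(\pi_n)\ge c\|\pi_n-\bar\pi\|^q$ for some integer $q$ and all large $n$.*

**Expansion at the limit.** Fix a run and its limit $\bar\pi$. For $\mathbf x=\pi-\bar\pi$, put $f(\mathbf x)=J(\bar\pi)-J(\pi)$. The policy and reward errors are

$$\mathbf x_n=\pi_n-\bar\pi,\qquad \rho_n=\|\mathbf x_n\|,\qquad f_n=f(\mathbf x_n).$$

Call action $a$ *new* at $s$ if $\bar\pi(a\mid s)=0$. Define linear *action forms* and *state forms* by

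$$\xi_{s,a}(\mathbf x)=x(s,a)\quad(a\text{ new at }s),\qquad \xi_s(\mathbf x)=-\langle\mathbf x_s,A^{\bar\pi}_s\rangle. \tag{4}$$

We write $\xi_i$ for a form of either kind. Each depends on one row of $\mathbf x$. Let $\mathcal C$ be the set of $\mathbf x\in\Pi-\bar\pi$ at which all forms are nonnegative.

**Lemma 2 (Expansion without cancellation).** *For large $n$, each $\xi_s(\mathbf x_n)$ is nonincreasing and $\mathbf x_n\in\mathcal C$. Near zero, $f$ is a finite sum*

$$f(\mathbf x)=\sum_I m_I(\mathbf x),\qquad m_I(\mathbf x)=C_I(\mathbf x)\prod_{i\in I}\xi_i(\mathbf x), \tag{5}$$

*where $C_I$ is smooth and $C_I(0)>0$. Each $I$ contains exactly one state form, and at most one form from any row.*

We call $|I|$ the degree of $m_I$. The next lemma shows that the reward error is comparable to an integer power of the distance unless the slope is unusually large.

**Lemma 3 (Integer scales).** *Let $\mathbf x\in\mathcal C$, $\rho=\|\mathbf x\|$, $f=f(\mathbf x)>0$, and $G=G(\bar\pi+\mathbf x)$. For small $\rho$, we have $\rho G\ge f/2$. For every $M$ there is $K\ge1$ such that, if $\rho\le1/K$ and $\rho G\le Mf$, then*

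$$K^{-1}\rho^j\le f\le K\rho^j\quad\text{for some integer }j\ge1. \tag{6}$$

Appendix A proves the three lemmas.

## 3 Integer convergence orders

**Theorem 1 (Classification of runs).** *Suppose Assumption 1 holds. Every run satisfies exactly one of the following.*

1. *Both $\rho_n$ and $f_n$ are $O(e^{-cn})$ for some $c>0$. This includes finite termination.*
2. *There are an integer $k\ge3$ and an array $\mathbf y\ne0$ such that*

$$t_n^{1/(k-2)}(\pi_n-\bar\pi)\to\mathbf y,\qquad t_n^{k/(k-2)}\big(J(\bar\pi)-J(\pi_n)\big)\to\frac{\|\mathbf y\|^2}{k(k-2)}. \tag{7}$$

The proof is given in Appendix B. In the second case we say that the run has order $k$.

**Interpretation.** The limit may be suboptimal. If the run starts in the near-optimal set of Anonymous (2027), gradient domination makes the limit optimal, so $f_n$ is the optimality gap. Theorem 1 then replaces the $O(1/n)$ bound for direct steps by either geometric decay or an exact asymptotic formula. It does not bound the time needed to enter this regime, and it does not treat interleaved discounted proposals.

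**Discounted objectives.** Fix $\gamma\in(0,1)$ and any initial distribution $\mu$. The restart kernel $\gamma P(\cdot\mid s,a)+(1-\gamma)\mu$ satisfies Assumption 1. Its average reward equals the normalized discounted return from $\mu$. Theorems 1 and 2 therefore also describe discounted PPG when $\mu$ lacks full support.

## 4 Layers and equipartition

**Theorem 2 (Equipartition).** *For a run of order $k$, the set $\{s:\mathbf y_s\ne0\}$ has a partition into nonempty layers $\mathcal L_0,\dots,\mathcal L_{k-1}$ such that*

$$d^{\pi_n}(s)\asymp n^{-j/(k-2)}\quad(s\in\mathcal L_j),\qquad \sum_{s\in\mathcal L_j}\|\mathbf y_s\|^2=\frac{\|\mathbf y\|^2}{k}. \tag{8}$$

*The states of $\mathcal L_0$ are recurrent under $\bar\pi$, and all other layers are transient. In particular, $\bar\pi$ has at least $k-1$ transient states.*

**Corollary 1 (Generic rewards).** *A non-geometric run requires two deterministic policies with equal average rewards and different stationary state-action distributions. For a fixed kernel and rewards outside finitely many hyperplanes, every run is therefore geometric.*

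The proofs are given in Appendix C.

**Interpretation.** The leading loss travels along paths that take $k-1$ new actions, each with probability of order $\rho_n$. These paths end at a state whose remaining loss is also of order $\rho_n$. The layers may differ in size and in their transition probabilities, but their shares of the error are equal. The ties in Corollary 1 arise naturally when costs are sparse, since many different behaviors then have zero cost.

## 5 Examples

Slow convergence does not require a finely tuned initial policy. Projection can make several coordinates exactly equal, after which they decay together.

**Theorem 3 (Every order occurs).** *Fix an integer $k\ge3$, $\varepsilon\in(0,1)$, and $\overline\alpha$. There is a two-action MDP satisfying Assumption 1, and a set containing at least a fraction $1-\varepsilon$ of the volume of $\Pi$, such that every run* (2) *from this set has order $k$ and an optimal limit. The set contains the uniform policy.*

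The classification uses the freedom to update each state separately.

**Proposition 1 (Shared parameters).** *There is a two-action MDP satisfying Assumption 1, with states divided into two groups that each share one action probability, with the following property. For any constant step size, projected gradient ascent in these two probabilities has optimality gap $\Theta(n^{-15/11})$ from a nonempty open set of initializations.*

This rate corresponds to $k=15/2$. Appendix D gives both constructions.

## 6 Conclusion

Transient states allow projected policy gradient to converge polynomially, but only with an integer order. This order determines the policy error, the reward error, and the decay of stationary mass across the layers. Our results assume exact gradients and are asymptotic. It remains open how quickly a run selects its order, and whether the layers persist under sampled gradients.

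## A Proofs for setting and regularity

### A.1 Convergence for arbitrary steps

*Proof of Lemma 1.* **Sufficient increase.** Consider one step $\pi^+=\pi+\boldsymbol\delta$ with step size $\alpha$, increase $\Gamma$, and stationary distributions $\mathbf d,\mathbf d^+$. Put $b_s=\langle\boldsymbol\delta_s,A^\pi_s\rangle$. Projection optimality gives $\|\boldsymbol\delta_s\|^2\le\alpha d(s)b_s$. Hence $b_s\ge0$ and $\|\boldsymbol\delta_s\|^2\le\alpha b_s$, including when $d(s)=0$. By (1), $\Gamma=\sum_sd^+(s)b_s$.

The perturbation identity of Schweitzer (1968) is

$$(\mathbf d^+-\mathbf d)^\top=(\mathbf d^+)^\top(\mathbf P_{\pi^+}-\mathbf P_\pi)(\mathbf I-\mathbf P_\pi+\mathbf 1\mathbf d^\top)^{-1}.$$

The inverse is bounded on $\Pi$, so Cauchy–Schwarz gives

$$\|\mathbf d^+-\mathbf d\|_1\le C\sum_sd^+(s)\|\boldsymbol\delta_s\|\le C\sqrt{\alpha\Gamma}.$$

Since $b_s\le C\|\boldsymbol\delta\|$,

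$$\|\boldsymbol\delta\|^2\le\alpha\sum_sd(s)b_s\le\alpha\Gamma+C\alpha\sqrt{\alpha\Gamma}\,\|\boldsymbol\delta\|.$$

Thus $\|\boldsymbol\delta\|\le(1+C\alpha)\sqrt{\alpha\Gamma}$, which proves the first inequality in (3). The second holds because $\nabla J$ is Lipschitz and $\nabla J(\pi_n)-\boldsymbol\delta_n/\alpha_n$ is normal to $\Pi$ at $\pi_{n+1}$.

**Finite length.** We use the standard argument of Attouch & Bolte (2009). Let $J_\infty=\lim J(\pi_n)$ and $f_n=J_\infty-J(\pi_n)$. If some $f_n=0$, then (3) makes the run constant from that point, with zero slope.

Otherwise, note that $J$ is rational and $\Pi$ is a polytope. The nonsmooth Łojasiewicz inequality (Bolte et al., 2007) and compactness give an integer $q\ge2$ such that

$$G(\pi)\ge c|J(\pi)-J_\infty|^{1-1/q}$$

whenever $J(\pi)$ is close to $J_\infty$. Let $n$ be large. If $f_{n+1}\ge f_n/2$, then $\ell_n\le C\Gamma_n/G_{n+1}\le C\Gamma_nf_n^{1/q-1}$. If $f_{n+1}<f_n/2$, then $\ell_n\le Cf_n^{1/2}\le Cf_n^{1/q}$. In both cases,

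$$\ell_n\le C\big(f_n^{1/q}-f_{n+1}^{1/q}\big).$$

Summation gives convergence and $\rho_n\le Cf_n^{1/q}$. Finally, $G_n\to0$ and $G$ is lower semicontinuous, so $G(\bar\pi)=0$. □

### A.2 Expansion without cancellation

*Proof of Lemma 2.* **Signs.** For some scalar $\lambda$, the update in row $s$ is

$$\pi_{n+1}(a\mid s)=\max\{0,\ \pi_n(a\mid s)+\alpha_nd^{\pi_n}(s)A^{\pi_n}(s,a)-\lambda\}.$$

If $a$ gains probability and $b$ loses probability, then $A^{\pi_n}(s,a)>A^{\pi_n}(s,b)$. Since $A^{\pi_n}\to A^{\bar\pi}$, for large $n$ this implies $A^{\bar\pi}(s,a)\ge A^{\bar\pi}(s,b)$. Therefore $\xi_s(\boldsymbol\delta_n)\le0$. The sequence $\xi_s(\mathbf x_n)$ is eventually nonincreasing and tends to zero, so it is eventually nonnegative. Action forms are probabilities and are always nonnegative.

**Expansion.** By (1),

$$f(\mathbf x)=\sum_sd^\pi(s)\,\xi_s(\mathbf x). \tag{9}$$

Let $w_s$ be the sum, over spanning trees directed toward $s$, of the products of their transition probabilities under $\mathbf P_\pi$. The Markov chain tree theorem states that $\mathbf w^\top\mathbf P_\pi=\mathbf w^\top$ (Anantharam & Tsoucas, 1989). This identity extends from irreducible chains to all chains by continuity. Under Assumption 1, $w_s>0$ at each recurrent state, so $d^\pi(s)=w_s/\sum_uw_u$.

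Expand each edge weight as $\sum_a\pi(a\mid u)P(u'\mid u,a)$, and discard zero transition probabilities. Each resulting term of (9) corresponds to a tree whose edges are labeled by actions. Its root contributes a state form. Every other state contributes one action probability, which is either an action form or positive near $\bar\pi$. Absorbing the positive factors and the denominator into $C_I$ proves (5). □

### A.3 Integer scales

The following construction is used here and in Appendix B. Let $N$ be the number of forms, and let $\mathbf x\in\mathcal C$ be near zero. Say that $(\tau,\Lambda)$, with $\Lambda>1$, *separates* $\mathbf x$ if every form is either *small*, with $\xi_i(\mathbf x)\le\tau$, or *large*, with $\xi_i(\mathbf x)\ge\Lambda\tau$. By the pigeonhole principle, one of any $N+1$ thresholds in geometric progression with ratio $\Lambda$ separates $\mathbf x$.

Let $E$ be the space of arrays with zero row sums on which all small forms vanish. Put $\mathbf z=\mathbf x-\mathrm{Proj}_E\mathbf x$. Then $\xi_i(\mathbf z)=\xi_i(\mathbf x)$ for small forms. These values determine $\mathbf z$ linearly, and there are finitely many sets of forms, so $\|\mathbf z\|\le C\tau$.

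Every zero coordinate of $\bar\pi+\mathbf x$ is a small action form. Hence $\pm\mathbf z$ and all vectors in $E$ are feasible directions there. If $\nu_I$ counts the small forms in $I$, the product rule gives

$$\partial_{\mathbf z}f\le C\tau G,\qquad \partial_{\mathbf z}m_I=m_I\big(\nu_I+O(\Lambda^{-1}+\tau)\big). \tag{10}$$

*Proof of Lemma 3.* All terms in (5) are nonnegative on $\mathcal C$. Since $-\mathbf x$ is feasible,

$$\rho G\ge\partial_{\mathbf x}f=\sum_I\big(|I|+O(\rho)\big)m_I\ge f/2.$$

Next fix $\Lambda$ sufficiently large. For small separating $\tau$, (10) gives

$$\sum_{\nu_I>0}m_I\le C\tau G+f/4.$$

Choose a separating $\tau$ among $\Lambda^{-j}\rho/(4CM)$, $0\le j\le N$. If $\rho G\le Mf$, the displayed sum is at most $f/2$. Some term with only large forms therefore satisfies $cf\le m_I\le f$. Each of its forms lies between $\tau$ and $C\rho$. Thus $f\asymp\rho^{|I|}$, with constants depending on $M$. □

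## B Proof of the classification

### B.1 Selecting the order

If some $f_n=0$, the run terminates. Otherwise $f_n,\rho_n>0$ for all $n$. By Lemma 1, there is a least positive integer $k$ with $\liminf f_n/\rho_n^k>0$.

If $k\le2$, then $f_n\ge c\rho_n^2$, and Lemma 3 gives $G_n\ge c\sqrt{f_n}$. By (3), $f_n-f_{n+1}\ge cf_{n+1}$. This proves the first alternative of Theorem 1.

Assume from now on that $k\ge3$. Choose $c_0>0$ with $\Gamma_n\ge c_0\max\{\ell_n^2,\ell_nG_{n+1}\}$. Take $K$ from Lemma 3 with $M=2^k/c_0$, and put $\varepsilon=\min\{c_0/4,2^{-k}/K\}$. By minimality of $k$, there are arbitrarily large $n$ with

$$f_n\le\varepsilon\rho_n^{k-1}. \tag{11}$$

Start from such an index, late enough that this and all later errors lie in $\mathcal C$ and have norm at most $\varepsilon/K$. We show that (11) persists.

Inequality (11) gives $\ell_n^2\le f_n/c_0\le\rho_n^2/4$. Hence $\ell_n\le\rho_n/2\le\rho_{n+1}$ and $f_{n+1}<\rho_{n+1}^{k-1}/K$. There are two cases.

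- If $\rho_{n+1}G_{n+1}\le Mf_{n+1}$, the integer in (6) must satisfy $j\ge k$. Thus $f_{n+1}\le K\rho_{n+1}^k\le\varepsilon\rho_{n+1}^{k-1}$.
- Otherwise,
$$\frac{f_n}{f_{n+1}}\ge1+2^k\frac{\ell_n}{\rho_{n+1}}\ge\Big(1+\frac{\ell_n}{\rho_{n+1}}\Big)^k.$$
Since $\rho_n/\rho_{n+1}\le1+\ell_n/\rho_{n+1}$, neither $f/\rho^{k-1}$ nor $f/\rho^k$ increases at this step.

In both cases (11) persists and $f_{n+1}/\rho_{n+1}^k\le\max\{K,f_n/\rho_n^k\}$. Together with (3) and Lemma 3, this proves

$$f_n\asymp\rho_n^k,\qquad \ell_n=o(\rho_n),\qquad \Gamma_n\ge c\rho_n^{2k-2}. \tag{12}$$

### B.2 One-step estimates

All statements below concern large $n$. Define the normalized quantities

$$F_n=\frac{f_n}{\rho_n^k},\qquad \boldsymbol\theta_n=\frac{\mathbf x_n}{\rho_n},\qquad \beta_n=\alpha_n\rho_n^{k-2},\qquad \mathbf u_n=\frac{\boldsymbol\delta_n}{\alpha_n\rho_n^{k-1}}.$$

Then $\mathbf x_{n+1}=\rho_n(\boldsymbol\theta_n+\beta_n\mathbf u_n)$ and

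$$F_{n+1}=(F_n-\Gamma_n\rho_n^{-k})(\rho_n/\rho_{n+1})^k. \tag{13}$$

Let $\sigma_n$ be the norm of the component of $\mathbf u_n$ orthogonal to $\boldsymbol\theta_n$. Call step $n$ *fast* if $\Gamma_n>D\rho_n^{2k-2}$ and *slow* otherwise, where $D$ is chosen next.

**Fast steps.** For a fast step,

$$\ell_n/\rho_n\le(c_0D)^{-1/2}\,\Gamma_n\rho_n^{-k},\qquad \beta_n\le(\overline\alpha/D)\,\Gamma_n\rho_n^{-k}.$$

The sequence $F_n$ is bounded, and $(\rho_n/\rho_{n+1})^k\le1+2k\ell_n/\rho_n$. By (13), we can fix $D$ so large that every fast step satisfies

$$F_n-F_{n+1}\ge\tfrac12\Gamma_n\rho_n^{-k}\ge\beta_n+\ell_n/\rho_n. \tag{14}$$

Also $\|\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\|\le2\ell_n/\rho_n$.

**Slow steps follow a homogeneous polynomial.** Write $\rho=\rho_n$. By (3), a slow step has $\ell_n,G_{n+1}=O(\rho^{k-1})$. In particular, $\mathbf u_n$ is bounded and $\|\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\|\le2\beta_n\sigma_n$. Define

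$$\Phi(\mathbf x)=\sum_{|I|=k}C_I(0)\prod_{i\in I}\xi_i(\mathbf x),\qquad \Psi=\sum_{|I|<k}m_I.$$

At distance $O(\rho)$ from zero, $f-\Psi=\Phi+O(\rho^{k+1})$ and $\nabla(f-\Psi)=\nabla\Phi+O(\rho^k)$.

Put $\kappa=1/(k(N+1))$ and $\Lambda=\rho^{-\kappa}$. Choose $\tau\in[\rho^{1+1/k},\rho^{1+\kappa}]$ separating $\mathbf x_{n+1}$, and let $E_n$ and $\mathbf z$ be as in Appendix A.3. Since $\ell_n=o(\tau)$, at $\mathbf x_n$ the small forms are at most $2\tau$ and the large forms are at least $\Lambda\tau/2$.

Every term of $\Psi$ contains a small form. Otherwise its value at $\mathbf x_{n+1}$ would be at least $c\tau^{k-1}\ge c\rho^{k-1/k}$, contradicting (12). Applying (10) at $\mathbf x_{n+1}$ gives

$$\tfrac12\Psi(\mathbf x_{n+1})\le\partial_{\mathbf z}\Psi=\partial_{\mathbf z}f+O(\tau\rho^{k-1})\le C\tau\rho^{k-1}.$$

Consequently,

$$\Psi(\mathbf x_n)=\Psi(\mathbf x_{n+1})+\Gamma_n+O(\rho^{k-1}\ell_n)=O(\tau\rho^{k-1})=O(\rho^{k+\kappa}). \tag{15}$$

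A unit direction $\mathbf v\in E_n$ changes only large forms and smooth coefficients. Hence

$$|\partial_{\mathbf v}\Psi(\mathbf x_n)|\le C\Psi(\mathbf x_n)/(\Lambda\tau)=O(\rho^{k-1+\kappa}).$$

All directions in $E_n$ are feasible at $\pi_{n+1}$. Projection optimality therefore gives $\mathrm{Proj}_{E_n}(\boldsymbol\delta_n+\alpha_n\nabla f(\mathbf x_n))=0$. Since $\mathbf x_n$ is within $C\tau$ of $E_n$, there is a unit vector $\boldsymbol\theta'_n\in E_n$ within $O(\rho^\kappa)$ of $\boldsymbol\theta_n$. We obtain

$$\mathrm{Proj}_{E_n}\mathbf u_n=-\mathrm{Proj}_{E_n}\nabla\Phi(\boldsymbol\theta'_n)+O(\rho^\kappa),\qquad F_n=\Phi(\boldsymbol\theta'_n)+O(\rho^\kappa). \tag{16}$$

Euler's identity for $\Phi$ now gives

$$\langle\mathbf u_n,\boldsymbol\theta_n\rangle=-kF_n+O(\rho^\kappa). \tag{17}$$

**Decrease at slow steps.** Let $Q$ be the quadratic Taylor part of $f$ at zero. Projection optimality and Taylor's formula give

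$$\Gamma_n\ge\ell_n^2/\alpha_n-Q(\boldsymbol\delta_n)-O(\rho^{2k-1}).$$

Only terms of degree one or two contribute to $Q$. For a term $C_I\xi_s$ of degree one, Lemma 2 and (12) give $|\xi_s(\boldsymbol\delta_n)|\le\xi_s(\mathbf x_n)=O(\rho^k)$. Its contribution is therefore $O(\rho^{2k-1})$.

A term of degree two contributes $C_I(0)\xi_i(\boldsymbol\delta_n)\xi_s(\boldsymbol\delta_n)$, where $\xi_s$ is its state form. Since $\xi_s$ is nonincreasing, this is positive only if both forms decrease. In that case, (15) gives

$$|\xi_i(\boldsymbol\delta_n)|\le C\min\Big\{\rho^{k-1},\frac{\rho^{k+\kappa}}{\xi_s(\mathbf x_n)}\Big\}\le C\rho^k\,\xi_s(\mathbf x_n)^{\eta-1},\qquad \eta:=\frac{\kappa}{1+\kappa}.$$

The last inequality takes a geometric mean with weights $\eta$ and $1-\eta$. Put $B_n=\sum_s\xi_s(\mathbf x_n)^\eta$, which is nonincreasing. Concavity bounds the positive contributions by $C\rho^k(B_n-B_{n+1})$. Thus

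$$\Gamma_n\rho^{-k}\ge\beta_n\|\mathbf u_n\|^2-C\beta_n\rho-C(B_n-B_{n+1}).$$

For a slow step, (13) gives

$$F_n-F_{n+1}=\Gamma_n\rho^{-k}+kF_n\beta_n\langle\mathbf u_n,\boldsymbol\theta_n\rangle+O(\beta_n^2).$$

By (17), the middle term cancels the radial part of $\beta_n\|\mathbf u_n\|^2$ up to $O(\beta_n\rho^\kappa)$. Therefore

$$F_n-F_{n+1}\ge\beta_n\sigma_n^2-C\beta_n\rho^\kappa-C(B_n-B_{n+1}). \tag{18}$$

### B.3 The limiting direction

By (12) and concavity, $f_n^{\eta/k}-f_{n+1}^{\eta/k}\ge c\beta_n\rho_n^\eta$. Define

$$V_n=F_n+K'\big(B_n+f_n^{\eta/k}\big)=F_n+O(\rho_n^\eta).$$

Since $\eta<\kappa$, (14) and (18) show that, for $K'$ large,

$$V_n-V_{n+1}\ge\begin{cases}\beta_n(\sigma_n^2+\rho_n^\eta)&\text{at slow steps},\\ \beta_n+\ell_n/\rho_n&\text{at fast steps}.\end{cases} \tag{19}$$

Thus $V_n$ decreases strictly to a limit $\phi$, and $F_n\to\phi$. By (12), $\phi>0$.

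There are finitely many possible spaces $E_n$. Apply the gradient inequality of Łojasiewicz (1963) to $\Phi$ on each of their unit spheres. By compactness, it gives $\vartheta\in[1/2,1)$ such that

$$|\Phi(\boldsymbol\theta)-\phi|^\vartheta\le C\big\|\mathrm{Proj}_{E_n}\nabla\Phi(\boldsymbol\theta)-k\Phi(\boldsymbol\theta)\boldsymbol\theta\big\|$$

for unit $\boldsymbol\theta\in E_n$ with $\Phi(\boldsymbol\theta)$ close to $\phi$. At $\boldsymbol\theta'_n$, (16) and (17) bound the right side by $C(\sigma_n+\rho_n^\kappa)$. Every slow step therefore satisfies

$$(V_n-\phi)^\vartheta\le C(\sigma_n+\rho_n^{\eta/2}).$$

Combine this with (19) and the bounds on $\|\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\|$. For both kinds of step,

$$\|\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\|\le C\frac{V_n-V_{n+1}}{(V_n-\phi)^\vartheta}\le C\big[(V_n-\phi)^{1-\vartheta}-(V_{n+1}-\phi)^{1-\vartheta}\big].$$

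Hence $\boldsymbol\theta_n$ converges to a unit vector $\boldsymbol\theta^\star$.

### B.4 The exact rate

Put $R_n=\rho_n^{2-k}$. At slow steps, (17) gives

$$R_{n+1}-R_n=\alpha_n\big(k(k-2)\phi+o(1)\big).$$

At fast steps, $|R_{n+1}-R_n|+\alpha_n\le CR_n(\beta_n+\ell_n/\rho_n)$. By (19), the last factor is summable over fast steps.

We have $R_n\to\infty$. Also $R_j\le CR_n$ for $j\le n$, because $f_n\asymp\rho_n^k$ is nonincreasing. By dominated convergence, the fast steps before $n$ contribute $o(R_n)$ to both $R_n$ and $t_n$. Thus

$$R_n\sim k(k-2)\phi\,t_n.$$

Set $\mathbf y=(k(k-2)\phi)^{-1/(k-2)}\boldsymbol\theta^\star$. The first limit in (7) follows. The second follows from $f_n\sim\phi\rho_n^k\sim\rho_n^2/(k(k-2)t_n)$. This proves Theorem 1. □

## C Proofs for layers and equipartition

*Proof of Theorem 2.* **Leading terms are layered.** Call a term *leading* if it has degree $k$ and

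$$\omega_I:=C_I(0)\prod_{i\in I}\xi_i(\boldsymbol\theta^\star)>0.$$

Each of its forms is then of order $\rho_n$ at $\mathbf x_n$. By (9) and (12), the root of its tree has stationary mass $O(\rho_n^{k-1})$.

Follow the tree from a recurrent state of $\bar\pi$ to the root. The starting mass is bounded below, and stationarity gives

$$d^{\pi_n}(s')\ge d^{\pi_n}(s)\,\pi_n(a\mid s)P(s'\mid s,a).$$

Along this path, each new action contributes a factor of order $\rho_n$, and each other action contributes a constant. The tree has exactly $k-1$ new actions. The bound at the root forces the path to use all of them.

Let $s_0,\dots,s_{k-2}$ be the states where they are taken, in order, and let $s_{k-1}$ be the root. Applying the displayed inequality before and after $s_j$ gives $d^{\pi_n}(s_j)\asymp\rho_n^j$. Define

$$\mathcal L_j=\{s:\boldsymbol\theta^\star_s\ne0,\ d^{\pi_n}(s)\asymp\rho_n^j\},\qquad 0\le j<k.$$

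These sets are disjoint, and every leading term has exactly one form from each.

**Balance.** By Appendix B.4, $\beta_n\asymp1/n$. By (19), the sum of $\beta_n$ over fast steps and the sum of $\beta_n\sigma_n^2$ over slow steps are finite. Hence $\sigma_n\to0$ along some subsequence of slow steps. Along it, (17) gives $\mathbf u_n\to-k\phi\boldsymbol\theta^\star$, and (16) gives $\sum_I\omega_I=\Phi(\boldsymbol\theta^\star)=\phi$.

Fix $s$, and let $\mathbf v$ equal $\boldsymbol\theta^\star$ in row $s$ and zero elsewhere. For large $n$, every small form vanishes at $\boldsymbol\theta^\star$. Each form depends on one row, so $\mathbf v\in E_n$. Pairing (16) with $\mathbf v$ and taking the limit gives

$$k\phi\,\|\boldsymbol\theta^\star_s\|^2=\partial_{\mathbf v}\Phi(\boldsymbol\theta^\star)=\sum_{\substack{I\text{ leading}\\ I\text{ has a form from row }s}}\omega_I.$$

Thus every state with $\boldsymbol\theta^\star_s\ne0$ belongs to a layer. Summing over $s\in\mathcal L_j$ counts each leading term once, so $\sum_{s\in\mathcal L_j}\|\boldsymbol\theta^\star_s\|^2=1/k$. This proves (8). The recurrence claims follow from $\mathbf d^{\pi_n}\to\mathbf d^{\bar\pi}$. □

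*Proof of Corollary 1.* Take a leading term, and let $a_0$ be its new action at $s_0$. Call this action and the actions of $\bar\pi$ *allowed*. Let $U$ be the set reachable from the recurrent class of $\bar\pi$ by allowed actions.

For large $n$, $\pi_n$ uses every allowed action, and $d^{\pi_n}(s)\ge c\rho_n$ on $U$. Probability can be moved in both directions between used actions, and their advantages average to zero. Hence $d^{\pi_n}(s)|A^{\pi_n}(s,a)|\le\sqrt2\,G_n$ for every used action. Immediately after each slow step, $G_n=O(\rho_n^{k-1})=o(\rho_n)$. It follows that $A^{\bar\pi}$ vanishes on allowed actions in $U$.

Every deterministic policy of allowed actions has its recurrent class in $U$. By (1), its average reward is $J(\bar\pi)$. One such policy avoids $a_0$ at $s_0$. Another takes it and directs all other states toward $s_0$, which makes $s_0$ recurrent. Their stationary state-action distributions differ, so equality of their average rewards is a nontrivial linear equation in $r$. □

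## D Details of the examples

### D.1 Every order occurs

*Proof of Theorem 3.* We adapt the gates and symmetric tail states used in the experiments of Anonymous (2027). There are gates $g_1,\dots,g_k$, bypass states $c_2,\dots,c_k$, one failure state, and $M$ tail states. The actions are $0$ and $1$.

- At $g_i$ with $i<k$, action $1$ leads to $g_{i+1}$ and action $0$ to $c_{i+1}$.
- State $c_i$ leads to $c_{i+1}$ for $i<k$. State $c_k$, and action $0$ at $g_k$, lead to a uniform tail state.
- Action $1$ at $g_k$ leads to failure with probability $1/2$, and otherwise to a uniform tail state.
- The failure state and all tail states return to $g_1$.

Every policy returns to $g_1$ in $k+1$ steps, so Assumption 1 holds. Failure costs $1/4$, action $1$ at a tail state costs $1$, and all other costs are zero. The reward is one minus $\lambda$ times the cost, where $\lambda=\min\{1,1/\overline\alpha\}$.

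Let $p_i$ and $z_j$ be the probabilities of action $1$ at the gates and tails. Put $p=\prod_ip_i$ and $\bar z=M^{-1}\sum_jz_j$. The optimality gap is

$$\frac{\lambda}{k+1}\Big[\frac p8+\Big(1-\frac p2\Big)\bar z\Big].$$

With $b_n=\alpha_n\lambda/(2(k+1))\le1$, update (2) is

$$p_i\leftarrow p_i+\frac{b_n}{2}\Big(\bar z-\frac14\Big)\prod_{l\ne i}p_l,\qquad z_j\leftarrow z_j-\frac{b_n}{M}\Big(1-\frac p2\Big),$$

followed by clipping to $[0,1]$.

Put $\varepsilon'=\varepsilon/(2k)$. Consider initial policies with all $p_i\ge\varepsilon'$ and $\bar z\ge7/16$. They include the uniform policy. By the law of large numbers, they fill a fraction at least $1-\varepsilon$ of $\Pi$ for large $M$. Require also $M\ge256(\varepsilon')^{1-k}$.

While $\sum_{j<n}b_j\le M/16$, we have $\bar z\ge3/8$. Each such step raises every $p_i$ by at least $b_n(\varepsilon')^{k-1}/16$, or sets it to one. All gate probabilities therefore equal one at the end of this period.

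By symmetry, they share a common value $v$ from then on. This value stays positive, since a step reduces it by at most $v^{k-1}/8$. Each $z_j$ falls by at least $b_n/(2M)$ per step until it reaches zero. Once all have done so,

$$v_{n+1}=v_n-\frac{b_n}{8}v_n^{k-1}.$$

Thus $v_{n+1}^{2-k}-v_n^{2-k}\asymp1$, and the optimality gap is $\Theta(v_n^k)=\Theta(n^{-k/(k-2)})$. □

### D.2 A fractional order with shared parameters

*Proof of Proposition 1.* On $[0,1]^2$, let

$$g(p,q)=(q^2-p^3)^2+q^5.$$

In each cycle, the MDP takes six binary decisions with shared probability $p$ and five with shared probability $q$. It records their outcomes in the state, pays a cost, and restarts. To define the cost, replace each monomial $p^iq^j$ of $g$ by a product of $i$ outcomes of the first kind and $j$ of the second. After an affine conversion to rewards in $[0,1]$, the optimality gap is a positive multiple of $g$.

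Put $w=q^2-p^3$. For a constant $b>0$, the update before projection is

$$p^+=p+6bp^2w,\qquad q^+=q-b(4qw+5q^4).$$

Suppose $p>0$ is small and $\omega:=w/p^{9/2}$ lies in $[-2,-1]$. Then $q=p^{3/2}(1+O(p^{3/2}))$, and projection is inactive. Direct expansion gives

$$p^+=p+6b\omega p^{13/2},\qquad \omega^+=(1-8bp^3)\,\omega+8bp^3\big(-\tfrac54+O(p)\big).$$

Thus $p$ decreases, and $\omega^+$ is a convex combination of two points of $[-2,-1]$. This region is forward invariant and has nonempty interior. Within it, $p_n\asymp n^{-2/11}$ and $g(p_n,q_n)\asymp p_n^{15/2}\asymp n^{-15/11}$. □
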